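# Recovering the Hidden Degrees of Freedom of a Rough Differential Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a differential equation in $\mathbb R^d$ is driven by $m>d$ noises, its likelihood is obtained by integrating out $m-d$ degrees of freedom. We ask how much of the model survives this integration. For Brownian noise, only the generator does. We show that for fractional Brownian noise with Hurst parameter $h\in(\frac14,1)$, $h\ne\frac12$, all that is lost is a constant rotation of the noise. In the first part we prove, with no non-degeneracy assumption, that the law of the solution from one initial point, over an arbitrarily short time, determines the noise vector fields on the set that they can reach. In particular, the law of a scalar process determines the number of noises that drive it. In the second part we recover the drift of an elliptic equation and draw the consequences for discrete observations.

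## 1. Introduction

The theory of rough paths [14, 10] gives a pathwise meaning to equations
$$dY_t=a(Y_t)\,dt+b(Y_t)\,dX_t$$
whose driver need not be a semimartingale. The standard example is fractional Brownian motion (fBm), the centred Gaussian process with independent components of covariance $\frac12(|t|^{2h}+|s|^{2h}-|t-s|^{2h})$. For $h>\frac14$, its dyadic piecewise linear interpolations converge as rough paths [4].

Papavasiliou and Taylor [18] use these interpolations to construct a likelihood for discrete observations of $Y$. If $X$ has dimension $m$ and $Y$ has dimension $d<m$, the data leave $m-d$ degrees of freedom in the driver at each step, and these are integrated out [18, Section 4.2]. Does the likelihood remember them? For instance, can the number $m$ be read off from the law of a scalar process $Y$?

For $h=\frac12$ the answer is no. The law of $Y$ depends only on the generator, so it is unchanged if the noise is rotated by a matrix that depends on the state and the drift is adjusted. The kernel $b(y)b(z)^*$, $y\neq z$, is seen only when two solutions are driven by the same noise [12, 7]. In this paper we show that for every other $h>\frac14$ the law of a single solution determines this kernel.

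Inference for equations driven by fBm is surveyed in [1], and estimation from independent trajectories was studied in [17]. Power variations (see [13]) recover $b(y)b(y)^*$ along the path. Small-time expansions of expectations [3] involve only the Taylor coefficients of the vector fields at the initial point. The inverse problems of [2] and [16] go in the opposite direction to ours: the vector fields are known and the driver is sought. We know of no earlier result that decides when two equations with multiplicative fractional noise have the same law.

Two ideas in the proof come from elsewhere. Reading coefficients off small-time large deviations goes back to Varadhan [21]. That a compactly supported distribution is determined by its Riesz potential far from the support is due to M. Riesz [19], and this property underlies the solution of the fractional Calderón problem [11]. Our separation of integer from non-integer powers in Lemma 5.3 is similar in spirit to the entanglement principle of [8].

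## 2. Setting and Main Ideas

We consider the equation
$$dY_t=a(Y_t)\,dt+b(Y_t)\,dX_t,\qquad Y_0=y_0,\quad t\le T,\tag{1}$$
where $X$ is an $m$-dimensional fBm, lifted as the limit of its interpolations $\pi_n(X)$ on the dyadic grids $\mathcal D(n)$. Unless we say otherwise,
$$h\in(\tfrac14,1),\qquad h\neq\tfrac12 .$$
As in [18], $a:\mathbb R^d\to\mathbb R^d$ and $b:\mathbb R^d\to L(\mathbb R^m,\mathbb R^d)$ are $\mathrm{Lip}(\gamma+1)$ for some $\gamma>1/h$. In particular, they are bounded and have two bounded continuous derivatives. We write $P$ for the law of $Y$ on $C([0,T],\mathbb R^d)$, and $b^+$ for the Moore–Penrose inverse of $b$.

We compare (1) with a second model $(\tilde a,\tilde b)$, which has the same $h$ and $y_0$ and whose objects all carry a tilde. It may have a different number of noises. By adding zero columns we can assume that both models have $m$. Set
$$K(y,z)=b(y)b(z)^*.$$
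Two families of vectors with the same Gram matrix differ by an isometry. Hence, for any $B\subset\mathbb R^d$,
$$K=\tilde K\text{ on }B\times B\iff\tilde b=bO\text{ on }B\text{ for a constant orthogonal matrix }O.\tag{2}$$
In particular, $K$ determines the dimension of the span of the vectors $b(y)^*e$, which is the number of noises that really act. Since $OX$ is again an fBm, we cannot hope to recover more about $b$ than $K$.

We say that $P$ and $\tilde P$ are *strongly equivalent* if they are equivalent and $d\tilde P/dP$ has finite $P$-moments of all positive and negative orders. Equal laws are strongly equivalent.

In the first part of the paper we prove that strong equivalence forces $K=\tilde K$ on the set that $b$ can reach from $y_0$ (Theorem 5.1). In Section 3 we fix the degrees of freedom by choosing, among all drivers of a given path, the one of least Cameron–Martin norm. In Section 4 we show that $P$ determines the cost of this driver for loops that rest at a point $y$ outside a bounded time interval.

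The main step is in Section 5. We perturb a loop at a late time $t$ and expand the first variation of its cost in powers of $t$. The part of the driver that is visible at $y$ contributes the powers $t^{-2h-1-k}$. The hidden part contributes only integer powers. As $2h$ is not an integer, the two series can be separated. The first one gives all moments of the part visible at $y$, and so determines that part even at times when the loop is at another point $z$. This yields $K(y,z)$. Section 6 contains examples.

In the second part, Section 7, we assume that $b$ has rank $d$ everywhere, as in [18], and prove that
$$P=\tilde P\iff\tilde a=a\ \text{ and }\ \tilde b=bO\text{ for a constant orthogonal matrix }O.$$
The results are qualitative. We obtain no rates of estimation, and we do not treat the drift of degenerate equations.

## 3. Existence and Uniqueness of the Cheapest Driver

Let $\mathcal H$ be the homogeneous Sobolev space of order $h-\frac12$ on $\mathbb R$, with norm
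$$\|u\|^2=c_h\int|\xi|^{2h-1}|\hat u(\xi)|^2\,d\xi$$
and inner product $(\cdot,\cdot)$. Its dual $\mathcal H'$ for the $L^2$ pairing $\langle\cdot,\cdot\rangle$ is the homogeneous Sobolev space of order $\frac12-h$. Both orders lie in $(-\frac12,\frac12)$. So both spaces consist of distributions, contain $C_c^\infty$ densely, and contain no non-zero distribution with finite support. We choose $c_h$ so that $1_{[0,1]}$ has norm one in $\mathcal H'$. Note that
$$\|\lambda u(\lambda\,\cdot)\|=\lambda^h\|u\|,\qquad\lambda>0.\tag{3}$$

We call $u\in\mathcal H^m$ a *control* and write $x^u$ for its primitive vanishing at $0$. The Cameron–Martin space of $X$ on $[0,1]$ consists of the restrictions of these paths, and $|x|_{CM}$ is the least norm of a control with $x^u=x$ on $[0,1]$.

We fix exponents $|h-\frac12|<\nu<\beta<h$ with $\beta>\frac14$, and with $\beta>\frac12$ if $h>\frac12$. The next two lemmas are classical (see [20] and [19]).

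**Lemma 3.1.** *The following hold on both $\mathcal H$ and $\mathcal H'$.*

1. *Multiplication by a function $f$ of bounded variation on $\mathbb R$ has norm at most $C(\|f\|_\infty+\operatorname{Var}f)$.*
2. *If $I$ is a compact interval and $f\in C^\nu(I)$, multiplication by $1_If$ has norm at most $C_I\|f\|_{C^\nu(I)}$.*
3. *For every $u$, $1_{[-L,L]}u\to u$ as $L\to\infty$.*

*Proof.* By duality, it suffices to prove (1) and (2) for the space of order $s=|h-\frac12|$. Its squared norm is a multiple of $\iint|u(t)-u(r)|^2|t-r|^{-1-2s}\,dt\,dr$. Hence the squared norm of $fu$ is at most $2\|f\|_\infty^2$ times that of $u$, plus a multiple of $\int|u|^2w_f$, where
$$w_f(r)=\int|f(t)-f(r)|^2|t-r|^{-1-2s}\,dt.$$
For $f=1_{(0,\infty)}$ we have $w_f(r)\le C|r|^{-2s}$. The same bound holds if $\|f\|_{C^\nu}\le1$ and $f$ is supported in a fixed compact set. Hardy's inequality then bounds $\int|u|^2w_f$. A function of bounded variation is a constant plus a superposition of indicators of half-lines, which gives (1). For (2), extend $f$ with compact support and apply (1) to $1_I$. Finally, (3) follows from (1) and the density of $C_c^\infty$. ∎

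Let $R:\mathcal H\to\mathcal H'$ be the isometry defined by $\langle Ru,v\rangle=(u,v)$. For a compactly supported distribution $w$, let $\mu_k(w)$ be its $k$-th moment. We write $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$.

**Lemma 3.2.** *There is a constant $c\neq0$ such that, for every $w\in\mathcal H$ supported in $[-L,L]$,*
$$(Rw)(t)=c\,t^{-2h}\sum_{k\ge0}\frac{(2h)_k}{k!}\,\mu_k(w)\,t^{-k},\qquad t>L.$$
*If $w\in\mathcal H'$ is supported in $[-L,L]$, then on $(L,\infty)$ the distribution $R^{-1}w$ equals $t^{2h-2}$ times a convergent power series in $1/t$.*

*Proof.* For $0<|\alpha|<1$, the kernel of the Fourier multiplier $|\xi|^\alpha$ is, away from the diagonal, a non-zero multiple of $|t-r|^{-1-\alpha}$. Take $\alpha=\pm(2h-1)$ and expand $(1-r/t)^{-1-\alpha}$. For $t>L$ the series converges, with all its derivatives in $r$, on a neighbourhood of $[-L,L]$. ∎

We now turn to the equation driven by a control. Let $q=\max\{1,(h+\frac12)^{-1}\}<2$. By [9] for $h<\frac12$, and by the Sobolev inequality for $h>\frac12$, the $q$-variation of $x^u$ on $[s,t]$ is at most $C\|u\||t-s|^h$. So the Young equation
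$$d\phi=b(\phi)\,dx^u$$
is well posed. We call its solution the *response* to $u$. Responses are locally $h$-Hölder. If $\phi,\phi'$ are the responses on $[0,1]$, from the same point, to controls $u,u'$ of norm at most $M$, then the local Lipschitz estimate for Young equations [10, Chapter 10] gives
$$\|\phi-\phi'\|_{C^h[0,1]}\le C_M\|u-u'\|.\tag{4}$$

By Lemma 3.1 and (3), responses can be stopped, rescaled in time, reversed and concatenated. We define the *reachable set* $\mathcal O$ as the set of end points of responses that start at $y_0$. Any two of its points are joined by a response, and no response leaves it. If $b$ has rank $d$ everywhere, then every smooth path is a response and $\mathcal O=\mathbb R^d$. By Chow's theorem, $\mathcal O=\mathbb R^d$ also when the columns of $b$ are smooth and bracket generating.

Suppose that $\phi$ is a response on an interval $I$. For every control $u$ and $[s,t]\subset I$,
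$$\int_s^tb(\phi)\,dx^u=\langle1_{[s,t]},b(\phi)u\rangle,$$
since both sides are continuous in $u$ and agree for smooth $u$. So $u$ drives $\phi$ exactly when $b(\phi)u=\dot\phi$ in the interior of $I$. These controls form a closed affine subspace with direction
$$N=\{n\in\mathcal H^m:\ b(\phi)n=0\text{ in the interior of }I\}.$$
The space $N$ is the continuous-time version of the degrees of freedom of [18]. We have obtained the following.

**Lemma 3.3.** *Every response has a unique control of least norm, which we call its cheapest control. It equals $\Pi u$, where $u$ is any control that drives the response and $\Pi$ is the orthogonal projection onto $N^\perp$.*

We will need to compare such projections. If $\Pi,\Pi'$ correspond to closed subspaces $N,N'$, and every unit vector of either subspace is within $\rho$ of the other subspace, then
$$\|\Pi-\Pi'\|=\|\Pi(1-\Pi')-(1-\Pi)\Pi'\|\le2\rho.\tag{5}$$

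## 4. Construction of the Action

In this section we extract the norm of the cheapest control from the law $P$.

### 4.1. Case I: Paths from the Initial Condition

For a continuous path $\phi$ on $[0,1]$ with $\phi_0=y_0$, let $J(\phi)$ be the squared norm of its cheapest control. We set $J(\phi)=\infty$ if $\phi$ is not a response.

For $\tau\le T$, put $Z_t=Y_{\tau t}$ and $\varepsilon=\tau^h$. By self-similarity,
$$dZ_t=\tau a(Z_t)\,dt+\varepsilon b(Z_t)\,dX_t,\qquad Z_0=y_0,\quad t\le1,\tag{6}$$
for a new fBm that we still call $X$. As $\varepsilon\to0$, the lift of $\varepsilon X$ satisfies a large deviation principle in the $\beta$-Hölder rough path topology, with speed $\varepsilon^{-2}$ and good rate function $\frac12|x|_{CM}^2$. For $h<\frac12$ see [10, Chapter 15] and [15]; for $h>\frac12$ this is Schilder's theorem for Gaussian measures.

The solution of (6) is a continuous function of $\tau$ and this lift. By the contraction principle, $(Z,\varepsilon X)$ satisfies a large deviation principle in $C^\nu\times C^\nu$. Its good rate function equals $\frac12|x|^2_{CM}$ at the pairs $(\phi,x)$ in which $\phi$ is the response to $x$, and is infinite elsewhere. Consequently [6, Theorem 4.1.18],
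$$\tfrac12J(\phi)=-\lim_{\eta\to0}\limsup_{\tau\to0}\ \tau^{2h}\log P\Big(\sup_{t\le1}|Y_{\tau t}-\phi_t|<\eta\Big).$$
If $P$ and $\tilde P$ are strongly equivalent, Hölder's inequality gives $\tilde P(A)\le C_rP(A)^{1-1/r}$ for all events $A$ and all $r>1$. The same holds with the two laws exchanged. Letting $r\to\infty$ in the resulting inequalities between $J$ and $\tilde J$, we obtain:

**Lemma 4.1.** *If $P$ and $\tilde P$ are strongly equivalent, then $J=\tilde J$. In particular, $\mathcal O=\tilde{\mathcal O}$.*

### 4.2. Case II: Loops

A *loop at $y$* is a continuous path $\phi:\mathbb R\to\mathbb R^d$ that equals $y$ outside a bounded interval. Let $\mathcal A(\phi)$ be the set of controls that drive $\phi$ on the whole line, and put
$$S(\phi)=\inf\{\|u\|^2:u\in\mathcal A(\phi)\}.$$

**Lemma 4.2.** *If $J=\tilde J$, then $S(\phi)=\tilde S(\phi)$ for every loop $\phi$ at a point $y\in\mathcal O$.*

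*Proof.* Choose a path $\chi$ on $[0,1]$ with $J(\chi)<\infty$ and $\chi=y$ on $[\frac14,1]$. In each of the two models, $\chi$ is driven by a control supported in $[0,\frac14]$. Call this control $w$ in the first model. For large $\lambda$, define
$$\phi^\lambda_t=\chi_t\quad(t\le\tfrac14),\qquad\phi^\lambda_t=\phi_{\lambda(t-1/2)}\quad(\tfrac14\le t\le1).$$
We claim that $\lambda^{-2h}J(\phi^\lambda)\to S(\phi)$. The same argument applies to the second model, so the claim proves the lemma.

Let $u\in\mathcal A(\phi)$ and $u_\lambda=1_{[-\lambda/4,\lambda/4]}u$. Then $w+\lambda u_\lambda(\lambda(\cdot-\frac12))$ drives $\phi^\lambda$ and has norm at most $\|w\|+\lambda^h\|u_\lambda\|$. Since $u_\lambda\to u$, we get $\limsup\lambda^{-2h}J(\phi^\lambda)\le S(\phi)$.

Conversely, suppose that $\lambda^{-2h}J(\phi^\lambda)\le M$ along a sequence $\lambda\to\infty$. Undoing the change of time gives controls of squared norm at most $M$ that drive $\phi$ on $(-\lambda/4,\lambda/4)$. Any weak limit point $u$ satisfies $b(\phi)u=\dot\phi$ on $\mathbb R$. Hence $S(\phi)\le M$. ∎

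**Corollary 4.3.** *If $J=\tilde J$, then $b(y)$ and $\tilde b(y)$ have the same range for every $y\in\mathcal O$.*

*Proof.* Let $v\in\mathbb R^m$, and let $\sigma$ solve $\sigma'=b(\sigma)v$ with $\sigma(0)=y$. Take $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)=0$ and $\dot\psi(0)=1$. The loop $\phi=\sigma(\psi)$ is driven by $\dot\psi v$, so it also has a driver $\tilde x$ in the second model. Integration by parts gives
$$\phi_t-y=\tilde b(y)\tilde x_t+\int_0^t\Big(\frac d{dr}\tilde b(\phi_r)\Big)(\tilde x_t-\tilde x_r)\,dr=\tilde b(y)\tilde x_t+o(t).$$
Dividing by $t$, we see that $b(y)v$ lies in the range of $\tilde b(y)$. The other inclusion follows by symmetry. ∎

## 5. Recovery of the Degrees of Freedom

We can now state the first main result. It makes no assumption on the rank of $b$ or on the relation between $m$ and $d$.

**Theorem 5.1.** *Suppose that $P$ and $\tilde P$ are equal or, more generally, strongly equivalent. Then $K=\tilde K$ on $\mathcal O\times\mathcal O$. Equivalently, there is a constant orthogonal matrix $O$ such that $\tilde b=bO$ on $\mathcal O$.*

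**Corollary 5.2.** *If $a=\tilde a=0$, then $P=\tilde P$ if and only if $\tilde b=bO$ on $\mathcal O$ for a constant orthogonal matrix $O$.*

*Proof.* One direction is the theorem. For the other, the response to $\pi_n(X)$ stays in $\mathcal O$, so it also solves the second equation driven by $\pi_n(O^*X)$. Now let $n\to\infty$. ∎

For the rest of the section we assume strong equivalence, so that Section 4 applies. We first describe the perturbations that we use.

Call $y\in\mathcal O$ *regular* if the rank of $b$ is constant on the intersection of $\mathcal O$ with some neighbourhood of $y$. The rank is lower semicontinuous. So, in any relatively open subset of $\mathcal O$, a point of maximal rank is regular. Regular points are therefore dense in $\mathcal O$.

Let $y$ be regular and let $e=b(y)v$ be a vector in the range of $b(y)$. Let $\sigma$ solve $\sigma'=b(\sigma)v$ with $\sigma(0)=y$. For small $r$, the matrix $b(\sigma(r))$ has constant rank. Let $V(r)$ be the orthogonal projection onto its kernel, and set
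$$\ell(r)=b^+(\sigma(r))\,\sigma'(r),\qquad U(r)=V(r)V(0)+(1-V(r))(1-V(0)).$$
These functions are $C^2$, and
$$\ell(0)=b^+(y)e,\qquad U(0)=1,\qquad U(r)V(0)=V(r)U(r).$$
By Corollary 4.3, $\tilde b(\sigma(r))$ also has constant rank and its range contains $\sigma'(r)$. So we can define $\tilde\ell$ and $\tilde U$ along *the same curve* $\sigma$.

Let $\phi$ be a loop with $S(\phi)<\infty$ that equals $y$ on an open interval $I$. For $\psi\in C_c^\infty(I)$ of small total variation, let $\phi^\psi$ equal $\sigma(\psi)$ on $I$ and $\phi$ elsewhere. Then
$$\mathcal A(\phi^\psi)=U(\psi)\mathcal A(\phi)+\ell(\psi)\dot\psi.\tag{7}$$
Indeed, nothing changes outside the support of $\psi$. On $I$, the constraint for $\phi$ reads $(1-V(0))u=0$, while the constraint for $\phi^\psi$ reads $(1-V(\psi))(u-\ell(\psi)\dot\psi)=0$.

Let $u$, $N$, $\Pi$ be the cheapest control, the space and the projection that Lemma 3.3 associates with $\phi$. By (7), the space associated with $\phi^\psi$ is $U(\psi)N$. If $\Pi^\psi$ is the corresponding projection, the cheapest control of $\phi^\psi$ is
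$$u^\psi=\Pi^\psi\big(U(\psi)u+\ell(\psi)\dot\psi\big).\tag{8}$$
By Lemma 3.1(1) and (5), we have, in operator norm,
$$\|U(\psi)-1\|+\|\ell(\psi)-\ell(0)\|+\|\Pi^\psi-\Pi\|\le C\operatorname{Var}\psi.\tag{9}$$

The proof of the theorem rests on two lemmas.

**Lemma 5.3.** *Let $\phi$ be a loop at a regular point $y$, with $S(\phi)<\infty$. Let $u$ and $\tilde u$ be its cheapest controls in the two models. Then, for every $e$ in the range of $b(y)$,*
$$b^+(y)e\cdot u=\tilde b^+(y)e\cdot\tilde u\qquad\text{on the whole of }\mathbb R.$$

*Proof.* Suppose that $\phi=y$ outside $[-L,L]$. We use the construction above with $I=(L,\infty)$.

*The first variation.* Fix $\psi\in C_c^\infty(I)$ and let $\eta\to0$. By (8) and (9), $u^{\eta\psi}=u+O(\eta)$. By (7),
$$u^{\eta\psi}=U(\eta\psi)(u+n_\eta)+\eta\,\ell(\eta\psi)\dot\psi$$
for some $n_\eta\in N$, and it follows that $n_\eta=O(\eta)$. Lemma 3.1(1) gives $U(\eta\psi)=1+\eta\psi U'(0)+o(\eta)$ in operator norm. Hence
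$$u^{\eta\psi}=u+n_\eta+\eta\big(\psi U'(0)u+\dot\psi\,\ell(0)\big)+o(\eta).$$
Put $p=Ru$. Since $u\perp n_\eta$,
$$\frac12\frac d{d\eta}\Big|_{\eta=0}S(\phi^{\eta\psi})=\big\langle p,\ \psi U'(0)u+\dot\psi\,\ell(0)\big\rangle.\tag{10}$$

*The behaviour at late times.* Write $V=V(0)$. Outside $[-L,L]$ we have $b(y)u=\dot\phi=0$, so $(1-V)u$ is supported in $[-L,L]$. For every $\mathbb R^m$-valued test function $f$ supported outside $[-L,L]$, we have $Vf\in N$ and therefore $\langle p,Vf\rangle=0$. So $Vp$ is also supported in $[-L,L]$. As $R$ commutes with constant matrices, on $(L,\infty)$ we have
$$p=R\big((1-V)u\big),\qquad u=R^{-1}(Vp).$$
By Lemma 3.2, $p_t$ is $t^{-2h}$ times a power series in $1/t$, and $u_t$ is $t^{2h-2}$ times another. In their product the fractional powers cancel:
$$p_t\cdot U'(0)u_t=t^{-2}F(1/t),$$
with $F$ analytic near $0$.

Now let $w=\ell(0)\cdot u$. It is supported in $[-L,L]$ because $V\ell(0)=0$, and $\ell(0)\cdot p=Rw$. So the right-hand side of (10) equals $\int\psi(t)\mathcal E(t)\,dt$, where
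$$\mathcal E(t)=t^{-2}F(1/t)+t^{-2h-1}G(1/t),\qquad G(\zeta)=c\sum_{k\ge0}\frac{(2h)_{k+1}}{k!}\,\mu_k(w)\,\zeta^k.$$

*Separation of the two series.* The loops $\phi^{\eta\psi}$ are the same in both models. Lemma 4.2 therefore gives $\mathcal E=\tilde{\mathcal E}$ on $(L,\infty)$, that is,
$$(F-\tilde F)(1/t)=-t^{1-2h}(G-\tilde G)(1/t).$$
If $G-\tilde G$ were not identically zero, comparing leading orders as $t\to\infty$ would show that $1-2h$ is an integer. Hence $G=\tilde G$. So the compactly supported distributions $w$ and $\tilde w$ have the same moments, and they are equal. ∎

The second lemma says that a very brief movement is driven, to leading order, in the direction given by the pseudo-inverse.

**Lemma 5.4.** *Let $\phi$ be a loop with $S(\phi)<\infty$ that equals a regular point $z$ on $(-1,1)$. Apply the construction above to $z$ and a vector $f$ in the range of $b(z)$. Take $\psi\in C_c^\infty(-1,1)$ with $\|\dot\psi\|=1$, and set*
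$$\psi_\lambda=\lambda^{-h/2}\psi(\lambda\,\cdot),\qquad g_\lambda=\lambda^{1-h}\dot\psi(\lambda\,\cdot).$$
*Then $\|g_\lambda\|=1$ and*
$$\big\|\lambda^{-h/2}u^{\psi_\lambda}-g_\lambda\,b^+(z)f\big\|\to0\qquad\text{as }\lambda\to\infty.$$
*The same holds in the second model, for the same loops $\phi^{\psi_\lambda}$.*

*Proof.* The norm of $g_\lambda$ is given by (3). We have $\operatorname{Var}\psi_\lambda\to0$ and $\dot\psi_\lambda=\lambda^{h/2}g_\lambda$. By (8) and (9),
$$\lambda^{-h/2}u^{\psi_\lambda}=\Pi\big(g_\lambda\ell(0)\big)+o(1),\qquad\ell(0)=b^+(z)f.$$
It remains to show that the projection of $g_\lambda\ell(0)$ onto $N$ tends to zero. If $n\in N$, then $b(z)n=0$ on $(-1,1)$, and so $\ell(0)\cdot n=0$ there. After rescaling time, this gives
$$|(g_\lambda\ell(0),n)|=\big|\big(g_\lambda,1_{\{|t|>1\}}\,\ell(0)\cdot n\big)\big|\le|\ell(0)|\,\big\|1_{\{|t|>\lambda\}}R\dot\psi\big\|_{\mathcal H'}\,\|n\|.$$
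The middle factor tends to zero by Lemma 3.1(3). ∎

*Proof of Theorem 5.1.* Let $y$ and $z$ be regular points, possibly equal. Choose a loop $\phi$ at $y$ with $S(\phi)<\infty$ that equals $z$ on $(-1,1)$. Apply Lemma 5.3 to the loops $\phi^{\psi_\lambda}$, multiply by $\lambda^{-h/2}$ and use Lemma 5.4. Since $\|g_\lambda\|=1$, we obtain
$$b^+(y)e\cdot b^+(z)f=\tilde b^+(y)e\cdot\tilde b^+(z)f$$
for $e$ and $f$ in the ranges of $b(y)$ and $b(z)$. By Corollary 4.3, the pseudo-inverses of both models vanish on the orthogonal complements of these ranges. Hence
$$b^+(y)^*b^+(z)=\tilde b^+(y)^*\tilde b^+(z).$$
For $z=y$ this reads $K(y,y)^+=\tilde K(y,y)^+$, so the kernels agree on the diagonal at regular points. Since $b^*=b^+bb^*$,
$$K(y,z)=K(y,y)\,b^+(y)^*b^+(z)\,K(z,z)=\tilde K(y,z).$$
Regular points are dense in $\mathcal O$ and both kernels are continuous. The theorem now follows from (2). ∎

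## 6. Example: Scalar Equations with Unit Diffusion Coefficient

Take $d=1$, $a=0$, and a row vector $b$ with $|b|\equiv1$. For $h=\frac12$, the Stratonovich correction $\frac12b'\cdot b$ vanishes, and $Y-y_0$ is a Brownian motion for every such $b$ and every $m$. For $h\ne\frac12$, Corollary 5.2 shows that $Y-y_0$ is an fBm only if $b$ is constant.

As a first family, consider
$$dY_t=\sum_{j=1}^k\sqrt{w_j}\,\big(\cos(\theta_jY_t)\,dX^{2j-1}_t+\sin(\theta_jY_t)\,dX^{2j}_t\big),$$
with $0<\theta_1<\dots<\theta_k$, $w_j>0$ and $\sum_jw_j=1$. Here
$$K(y,z)=\sum_jw_j\cos\big(\theta_j(y-z)\big).$$
So the law of the scalar process $Y$ determines $k$, all the frequencies and all the weights. No equation of the form (1) with fewer than $2k$ noises has the same law, whatever its drift.

The second family shows that Theorem 5.1 is not a local statement. Let $f$ be a non-zero smooth function with values in $[0,1]$ and support in $(1,2)$. For $\theta\in[0,\pi]$, put
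$$b_\theta(y)=\big(\cos f(|y|),\ \ \sin f(-y)+\cos\theta\,\sin f(y),\ \ \sin\theta\,\sin f(y)\big).$$
On each of the overlapping half-lines $(-\infty,1)$ and $(-1,\infty)$, these fields agree up to a constant rotation. Thus $K_\theta(y,z)$ does not depend on $\theta$ when $|y-z|<2$, and no Taylor expansion at any point of the state space can detect $\theta$. However,
$$K_\theta(y,-y)=\cos^2f(y)+\cos\theta\,\sin^2f(y),\qquad y>0,$$
so different values of $\theta$ give different laws.

## 7. Identifiability of the Full Model

To recover the drift, we use the rank condition of [18].

**Assumption 1.** The matrix $b(y)$ has rank $d$ for every $y\in\mathbb R^d$.

**Theorem 7.1.** *Suppose that Assumption 1 holds.*

1. *$P=\tilde P$ if and only if $\tilde a=a$ and $\tilde b=bO$ for a constant orthogonal matrix $O$.*
2. *If $bb^*$ is uniformly positive definite, then $P$ and $\tilde P$ are strongly equivalent if and only if $\tilde b=bO$ for a constant orthogonal matrix $O$.*

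In particular, the law of one solution determines the joint law of the solutions from all initial points.

We next state the consequence for discrete observations. Let $Q_n$ be the law of the values on $\mathcal D(n)$ of the solution driven by $\pi_n(X)$. This is the model whose likelihood is studied in [18]. We identify values on a grid with their linear interpolation.

**Corollary 7.2.** *Suppose that Assumption 1 holds for all the models below.*

1. *If $(a,K)=(\tilde a,\tilde K)$, then $Q_n=\tilde Q_n$ for all $n$. Otherwise, $\liminf_n\|Q_n-\tilde Q_n\|_{TV}>0$.*
2. *Let $\Theta$ be a compact metric space. Suppose that $\theta\mapsto(a_\theta,b_\theta)$ is continuous in $\mathrm{Lip}(\gamma+1)$ and that $\theta\mapsto(a_\theta,K_\theta)$ is injective. Observe $r$ independent solutions of (1), with parameter $\theta_0$, on $\mathcal D(n)$. Let $\hat\theta$ minimise the bounded Lipschitz distance between their empirical law and $Q_{n,\theta}$. Then $\hat\theta\to\theta_0$ in probability as $r,n\to\infty$.*

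*Proof.* The first assertion of (1) follows from (2) of Section 2 and the rotation invariance of $X$. By continuity of the Itô map, $Q_n\to P$ weakly. Total variation is weakly lower semicontinuous, so the lower limit is at least $\|P-\tilde P\|_{TV}$, which is positive by Theorem 7.1.

For the second part, the convergence $Q_{n,\theta}\to P_\theta$ is uniform in $\theta$, and the empirical law tends to $P_{\theta_0}$ in probability. Hence $P_{\hat\theta}\to P_{\theta_0}$ in probability. The map $\theta\mapsto P_\theta$ is continuous on a compact space and, by Theorem 7.1, injective. So its inverse is continuous. ∎

We prepare for the proof of the theorem by recalling Girsanov's formula for fBm [5]. Write $X$ on $[0,1]$ as a Volterra integral of a Brownian motion $W$. The Volterra operator is an isometry from $L^2$ onto the Cameron–Martin space, and its inverse is non-anticipating. For an adapted process $k$ with Cameron–Martin paths, let $M(k)$ be the Itô integral of its preimage against $W$. This is the terminal value of a continuous local martingale with bracket $|k|_{CM}^2$.

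Let $\kappa:\mathbb R^d\to\mathbb R^m$ be bounded and Lipschitz, with $b\kappa$ in $\mathrm{Lip}(\gamma+1)$. Put $k(\phi)=\int_0^\cdot\kappa(\phi_t)\,dt$. By Lemma 3.1, $|k(\phi)|_{CM}\le C\|\kappa(\phi)\|_{C^\nu}$. For the solution $Z$ of (6), define
$$\Lambda=\exp\Big(\tau^{1-h}M(k(Z))-\tfrac12\tau^{2-2h}|k(Z)|^2_{CM}\Big).\tag{11}$$
Let $\Xi$ be one plus the homogeneous $\beta$-Hölder norm of the lift of $X$. It has Gaussian tails [10, Chapter 15]. The a priori estimate for rough differential equations [10, Chapter 10] gives
$$|\kappa(Z_t)-\kappa(Z_s)|\le C\min\{1,\Xi|t-s|^\beta\}\le C\,\Xi^{\nu/\beta}|t-s|^\nu.$$
Since $\nu<\beta$, the variable $|k(Z)|^2_{CM}$ has exponential moments of every order. So Novikov's condition holds, and $\Lambda$ has moments of all positive and negative orders.

Under $\Lambda\,d\mathbb P$, the process $X-\tau^{1-h}k(Z)$ is an fBm. Its lift is the translate of the lift of $X$, because $k(Z)$ is $C^1$. Hence, under $\Lambda\,d\mathbb P$, the process $Z$ solves (6) with $a+b\kappa$ in place of $a$.

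In the next two lemmas we suppose that Assumption 1 holds, that $\tilde b=b$ and that $P=\tilde P$. We set $\kappa=b^+(\tilde a-a)$, which is $C^2$. For a response $\phi$ on $[0,1]$ from $y_0$, let $N_t(\phi)$ and $\Pi_t(\phi)$ be the space and the projection of Lemma 3.3 for the interval $[0,t]$, with $\Pi_0=0$. Define
$$D_t(\phi)=\Pi_t(\phi)\big(1_{[0,t]}\kappa(\phi)\big).$$
These objects depend only on the restriction of $\phi$ to $[0,t]$. The projections increase with $t$, and $\Pi_s(\phi)D_t(\phi)=D_s(\phi)$ for $s\le t$.

**Lemma 7.3.** *If $\phi$ is the response to $u$, then $(D_t(\phi),u)=0$ for all $t\in[0,1]$.*

*Proof.* By rescaling time, it suffices to take $t=1$. Let $x$ be the primitive of the cheapest control $\Pi_1u$, so that $|x|^2_{CM}=J(\phi)$. This control is orthogonal to all controls that vanish on $(0,1)$. Therefore
$$(D_1(\phi),u)=(k(\phi),x)_{CM}.$$
We show that this number is at most zero. Exchanging the two models changes its sign, so this is enough.

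Let $A=\{\|Z-\phi\|_{C^\nu}<\eta\}$, with $\eta\le1$. We multiply $\kappa$ by a smooth cut-off that equals one within distance $2$ of the image of $\phi$. This does not change the probability of $A$ for the drift $a+b\kappa$, and it allows us to use (11). Since $P=\tilde P$, we have $\mathbb E[\Lambda1_A]=\mathbb P(A)$. The large deviation lower bound gives
$$\limsup_{\tau\to0}\ 2\varepsilon^2\log\frac1{\mathbb P(A)}\le J(\phi).\tag{12}$$
By Jensen's inequality, $\mathbb E[\log\Lambda\mid A]\le0$. As $|k(Z)|_{CM}$ is bounded on $A$, it follows that
$$\mathbb E[\varepsilon M(k(Z))\mid A]\le C\tau.\tag{13}$$

Fix $\zeta>0$. Choose a finite linear combination $l$ of covariance functions of $X$ such that $|l-k(\phi)|_{CM}\le\zeta$. Then $M(l)=F(X)$, where $F$ is a finite linear combination of point evaluations, and $F(x)=(l,x)_{CM}$. Next choose $\eta$ so small that:

- (a) $|k(Z)-l|_{CM}\le2\zeta$ on $A$;
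- (b) the infimum of $|x'|^2_{CM}$ exceeds $J(\phi)$, when taken over the $x'$ that satisfy $|F(x')-F(x)|\ge\zeta$ and whose response is within $\eta$ of $\phi$ in $C^\nu$.

Condition (a) can be met because $\kappa$ is $C^2$. If (b) failed for every $\eta$, the compactness of the level sets of the rate function would give a driver $x'\ne x$ of $\phi$ with $|x'|^2_{CM}\le J(\phi)$. This would contradict Lemma 3.3.

Put $\Delta=M(k(Z)-l)$. By (a) and the exponential supermartingale, $\mathbb E[e^{\lambda\Delta}1_A]\le e^{2\lambda^2\zeta^2}$ for all real $\lambda$. Jensen's inequality and optimisation in $\lambda$ give
$$|\mathbb E[\Delta\mid A]|\le2\zeta\sqrt{2\log(1/\mathbb P(A))}.$$
By (12), $\limsup_{\tau\to0}|\mathbb E[\varepsilon\Delta\mid A]|\le2\zeta\sqrt{J(\phi)}$.

By (b), (12) and the large deviation upper bound,
$$\mathbb P\big(|F(\varepsilon X)-F(x)|\ge\zeta\ \big|\ A\big)\to0.$$
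Since $F(X)$ is Gaussian, Jensen's inequality also gives $\mathbb E[F(\varepsilon X)^2\mid A]\le C\varepsilon^2\log(2/\mathbb P(A))$, which stays bounded. Hence $\liminf_{\tau\to0}\mathbb E[F(\varepsilon X)\mid A]\ge F(x)-\zeta$.

We insert these two estimates into (13), using $\varepsilon M(k(Z))=F(\varepsilon X)+\varepsilon\Delta$. This gives
$$(k(\phi),x)_{CM}\le\zeta+3\zeta\sqrt{J(\phi)},$$
and $\zeta$ was arbitrary. ∎

**Lemma 7.4.** *$D_1(\phi)=0$ for every response $\phi$.*

*Proof.* We first show that, for responses $\phi,\phi'$ in a bounded subset of $C^\nu$, and uniformly in $t\le1$,
$$\|D_t(\phi)-D_t(\phi')\|\le C\|\phi-\phi'\|_{C^\nu[0,t]}.\tag{14}$$
If $n\in N_t(\phi)$, then
$$n-1_{[0,t]}\,b^+(\phi')\big(b(\phi')-b(\phi)\big)n\in N_t(\phi'),$$
and the same holds with $\phi$ and $\phi'$ exchanged. So Lemma 3.1 and (5) bound $\|\Pi_t(\phi)-\Pi_t(\phi')\|$ by the right-hand side of (14). Lemma 3.1 bounds $\|1_{[0,t]}(\kappa(\phi)-\kappa(\phi'))\|$ in the same way. The constants do not depend on $t$, since a function on $[0,t]$ can be extended to $[0,1]$ by its value at $t$. This proves (14).

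Now let $\phi$ be the response to $u$, write $\Pi_t=\Pi_t(\phi)$, and fix $s<t$. For $n\in N_s(\phi)$, let $\phi^\eta$ be the response to $\Pi_su+\eta n$. It agrees with $\phi$ on $[0,s]$. Applying Lemma 7.3 twice, we get
$$0=(D_t(\phi^\eta),\Pi_su+\eta n)=(D_s(\phi),u)+\eta\,(D_t(\phi^\eta),n)=\eta\,(D_t(\phi^\eta),n).$$
Divide by $\eta$ and let $\eta\to0$, using (4) and (14). We find that $D_t(\phi^0)$ is orthogonal to $N_s(\phi)$. Therefore
$$D_t(\phi^0)=\Pi_sD_t(\phi^0)=D_s(\phi).$$

On $[0,t]$, the paths $\phi$ and $\phi^0$ are the responses to $\Pi_tu$ and $\Pi_su$, and they agree on $[0,s]$. So (4) and (14) give
$$\|D_t(\phi)-D_s(\phi)\|\le C\|\phi-\phi^0\|_{C^\nu[0,t]}\le C(t-s)^{h-\nu}\,\|(\Pi_t-\Pi_s)u\|.$$
The increments $D_t(\phi)-D_s(\phi)=(\Pi_t-\Pi_s)D_1(\phi)$ over disjoint intervals are orthogonal, and so are the increments $(\Pi_t-\Pi_s)u$. Summing squares over a partition of $[0,1]$ of mesh $\delta$, we obtain
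$$\|D_1(\phi)\|^2\le C\delta^{2(h-\nu)}\|u\|^2.$$
Now let $\delta\to0$. ∎

*Proof of Theorem 7.1.* Under Assumption 1 we have $\mathcal O=\mathbb R^d$. So Theorem 5.1 shows that strong equivalence, and in particular equality, implies $\tilde b=bO$. Whenever $\tilde b=bO$, we may replace $\tilde b$ by $b$ without changing $\tilde P$, and we do so.

For the first part, it is clear that $\tilde a=a$ gives $P=\tilde P$. Conversely, let $P=\tilde P$. Lemma 7.4 says that $1_{[0,1]}\kappa(\phi)\in N_1(\phi)$, that is,
$$(\tilde a-a)(\phi_t)=b(\phi_t)\kappa(\phi_t)=0$$
along every response $\phi$. Every point of $\mathbb R^d$ lies on a response, so $\tilde a=a$.

For the second part, it remains to show that $\tilde b=b$ implies strong equivalence. Uniform ellipticity makes $\kappa=b^+(\tilde a-a)$ bounded and Lipschitz. Taking $\tau=T$ in (11), we get $d\tilde P/dP=\mathbb E[\Lambda\mid Y]$. By Jensen's inequality, this density inherits from $\Lambda$ its moments of all positive and negative orders. ∎
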